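# On the Price of Transferability: Extending Stable Models from One Size to All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models that accept inputs of any size are usually trained at one size. We ask what requiring transferability rules out at that size: is every stable invariant model part of a transferable one, and by how much must its Lipschitz constant grow? For sets and point clouds it need not grow. For graphs on $n$ nodes with the operator norm, we prove that the worst-case growth is $\Theta(\sqrt{n/\log n})$. The lower bound is attained on simple graphs by an explicit clustering score. The upper bound follows from a sharp theorem on rounding doubly stochastic matrices to spectrally thin permutations. Its main ingredient is an inequality for arbitrary electrical networks: the cost of transporting an integer demand in the resistance metric is at most a constant times its energy.

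## 1 Introduction

Graph neural networks (GNNs) come with two kinds of guarantees. Stability says that a small perturbation of a graph has a small effect on the output [1]. Transferability says that similar graphs of different sizes have similar outputs [2]. Both are commonly stated in the operator norm, and they tend to follow from the same estimates [3].

Levin, Ma, Díaz and Villar [4] explain this resemblance. They identify each input with the larger inputs obtained by duplicating its nodes, and define transferability as continuity on the resulting limit space. A single Lipschitz bound on that space gives both guarantees. In particular, a Lipschitz transferable model is stable at every size, with the same constant. We study the converse.

> *Is every stable model at one size part of a transferable model, and how much larger must the Lipschitz constant be?*

The question matters when choosing an architecture. If the loss is bounded, insisting on transferability excludes essentially no stable function at the training size. If it is large, some stable targets are out of reach of every transferable architecture with a moderate Lipschitz constant, before the size changes at all.

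A loss can occur because duplication creates new ways to align two inputs of the same size. At size $n$, each node must be matched to one node. After duplication, its copies can be matched to different nodes. A transferable model must respect all these fractional alignments. Measuring the loss thus amounts to rounding a fractional alignment to a permutation, and for the operator norm this is a problem about electrical networks.

**Our contributions.**

(*The price of transferability*) We define $\kappa_n$ as the worst loss in the Lipschitz constant when an invariant model is extended from size $n$ to all sizes. For graph signals with the operator 2-norm, we prove $\kappa_n=\Theta(\sqrt{n/\log n})$.

(*An explicit obstruction*) We give a stable model, computable in polynomial time, that incurs this loss on two simple graphs differing at one node. The obstruction persists under approximation.

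(*Sharp spectral rounding*) We show that every $n\times n$ doubly stochastic matrix admits a permutation of spectral thinness $O(n/\log n)$, and that this order is optimal. The proof uses a transport–energy inequality with an absolute constant.

**Notation.** We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a vector $\chi$ and an index set $U$, we put $\chi(U)=\sum_{v\in U}\chi_v$. Logarithms have base two, and all implied constants are absolute.

**Outline.** Related work is discussed next. Section 2 defines $\kappa_n$ and Section 3 states the main theorem. Sections 4 and 5 present the lower and upper bounds. Full proofs are in Appendices A–D, and Appendix E lists limitations.

### Related work

**Transferability.** The results in [2, 3, 4] show that particular architectures are transferable. Later work treats universality on the limit space [5] and rates under sampling [6]. To our knowledge, the problem of extending a given model from one size has not been considered.

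**Integral and fractional alignments.** These were compared for the cut norm in [7] and for the edit distance in [8]. The closest work is by Breitung, Gervens and Grohe [9], who treat several norms on simple graphs. They bound the ratio of the two distances by 2 for the edit distance, and by logarithmic factors for the cut distance. For the spectral norm, they show that the ratio is unbounded, and that the integral distance is at most $1+2\sqrt2$ times the square root of the fractional one [9, Theorems 2 and 3]. These statements do not fix how the ratio grows with $n$. We determine its order, for simple graphs and for arbitrary real weights. Our example shares two devices with their constructions: marker nodes that record codewords, and an average of cyclic shifts along paths.

**Thin matchings.** Anari, Charikar and Ramakrishnan [10] asked for a perfect matching that crosses every cut not much more often than a given fractional matching. Factors $O(\log n\log\log n)$ and $O(\log n)$ are obtained in [11] and [12]. We need the spectral version of thinness, studied for spanning trees in [13], and its optimal factor for matchings is far larger. We use the degree-preserving sparsifiers of [14, 15].

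**Energy and transport.** Our network inequality is analogous to the planar vortex lower bounds of Jerrard [16] and Sandier [17], though the proof is different. One step removes a minimal set with small boundary, an idea familiar from Steiner forest packing [18].

## 2 How to extend a model: transferability at a single size

We use the framework of [4]. A *consistent sequence* consists of vector spaces $V_n$, groups $\mathsf G_n$ acting on them, and equivariant linear embeddings of smaller spaces into larger ones. The spaces carry norms for which the embeddings and the actions are isometries. Their union is a normed space $V_\infty$, on which the union $\mathsf G_\infty$ of the groups acts.

A sequence of invariant functions $(f_N\colon V_N\to\mathbb R)$ is *$L$-Lipschitz transferable* if its terms are restrictions of one $L$-Lipschitz function on the completion $\overline{V_\infty}$.

**Definition 2.1.** A *stable model at size $n$* is a $\mathsf G_n$-invariant, 1-Lipschitz function $f\colon V_n\to\mathbb R$. The *price of transferability* $\kappa_n$ is the least $\kappa$ such that every stable model at size $n$ is the $n$th term of a $\kappa$-Lipschitz transferable sequence.

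Two inputs of size $n$ can be aligned at their own size or in the limit:
$$
\mathrm d_n(x,y)=\inf_{g\in\mathsf G_n}\|g\cdot x-y\|,
\qquad
\overline{\mathrm d}(x,y)=\inf_{g\in\mathsf G_\infty}\|g\cdot x-y\|.
$$
The second quantity is the symmetrized metric of [4]. Clearly $\overline{\mathrm d}\le\mathrm d_n$. McShane's extension formula [19] shows that the reverse comparison determines the price.

**Proposition 2.2.** A function $f\colon V_n\to\mathbb R$ is the $n$th term of an $L$-Lipschitz transferable sequence if and only if $|f(x)-f(y)|\le L\,\overline{\mathrm d}(x,y)$ on $V_n$. Consequently, $\kappa_n$ is the least $\kappa$ such that $\mathrm d_n\le\kappa\,\overline{\mathrm d}$ on $V_n$.

The proof is in Appendix A.

**Example 2.3 (Sets and point clouds).** Take sets of $n$ vectors, with duplication and the normalized $\ell_p$ norm, $1\le p<\infty$. An alignment of duplicates defines a doubly stochastic matrix $D$. The $p$th power of its cost is $\frac1n\sum_{i,j}D_{ij}\|X_{i:}-Y_{j:}\|^p$, which is linear in $D$. By Birkhoff's theorem some permutation does at least as well, so $\kappa_n=1$. For point clouds, the same argument applies after fixing the orthogonal transformation.

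## 3 Stability implies transferability, at a price

From now on we consider graph signals, $V_n=\mathbb R^{n\times n}_{\rm sym}\times\mathbb R^{n\times d}$ with $d\ge0$. A permutation matrix acts by $g\cdot(A,X)=(gAg^\top,gX)$. Duplication by a factor $h$ sends $(A,X)$ to $(A\otimes\mathbf 1_h\mathbf 1_h^\top,\,X\otimes\mathbf 1_h)$. We use the operator 2-norm
$$
\|(A,X)\|=\max\left\{\frac{\|A\|_2}{n},\ \frac{\|X\|_F}{\sqrt n}\right\}.
$$
In this norm, [4] proves local Lipschitz transferability of a class of message-passing networks and of the continuous GGNN. Replacing the maximum by a sum changes $\kappa_n$ by a factor of at most two. We identify a graph $A$ with the signal $(A,0)$.

**Theorem 3.1.** There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $d\ge0$,
$$
c\sqrt{\frac n{\log n}}\ \le\ \kappa_n\ \le\ C\sqrt{\frac n{\log n}}.
$$
The largest ratio $\mathrm d_n(A,B)/\overline{\mathrm d}(A,B)$ over nonisomorphic simple graphs on $n$ nodes satisfies the same bounds.

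The upper bound requires no bound on the edge weights or the features, and its constant does not depend on $d$. So every stable model has a Lipschitz transferable extension. The lower bound shows that a size-independent Lipschitz constant is nevertheless a strong restriction on a model, even at a single size.

By Proposition 2.2, the lower bound follows from Theorem 4.1 below; for small $n$ it suffices that the ratio is at least one. The upper bound follows from Proposition 5.2 and Theorem 5.3.

## 4 A stable model that transfers badly

For $1\le k<n$, define
$$
\operatorname{sep}_k(A)=\frac1{\sqrt2\,n}\ \max_{|S|=k}\ \min_{i\in S,\ j\notin S}\|A_{i:}-A_{j:}\|_2 .
$$
This score measures how well some group of $k$ nodes is separated from the rest by their neighborhoods. It is invariant, and it is stable because $\|(A-A')(e_i-e_j)\|_2\le\sqrt2\,\|A-A'\|_2$. It can be computed in polynomial time by single-linkage clustering and a subset-sum computation on the cluster sizes. On simple graphs it takes values in $[0,(2n)^{-1/2}]$.

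**Theorem 4.1.** For every $n\ge648$, there are an integer $k$ and simple graphs $A,B$ on $n$ nodes, differing only in the edges at one node, such that
$$
\operatorname{sep}_k(A)-\operatorname{sep}_k(B)\ge\frac1{12\sqrt n},
\qquad
\overline{\mathrm d}(A,B)\le\frac{13\sqrt{\log n}}{n}.
$$

The construction is in Appendix B. The graph $A$ has two well-separated clusters of $k$ nodes, each arranged as a subdivided binary tree. In $B$, the root of one tree has moved to the other cluster. No permutation can hide this change. After duplication, however, the copies of the root can travel along different branches and cross between the clusters in orthogonal directions. The operator norm barely registers such a motion.

Comparing the values of a model at $A$ and $B$ gives the following consequence.

**Corollary 4.2.** Let $n$ and $k$ be as in Theorem 4.1. If $(f_N)$ is $L$-Lipschitz transferable, then some simple graph $G$ on $n$ nodes satisfies
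$$
|f_n(G)-\operatorname{sep}_k(G)|\ge\frac1{24\sqrt n}-\frac{13L\sqrt{\log n}}{2n}.
$$

Thus the error is a fixed fraction of the target's range unless $L$ is at least of order $\sqrt{n/\log n}$. Theorem 4.1 also rules out any uniform bound $\mathrm d_n\le C\,\overline{\mathrm d}^{\,\gamma}$ on simple graphs with $\gamma>1/2$. Hence the exponent in the square-root bound of [9] is optimal.

## 5 How to round an alignment: thin permutations and electrical networks

For a nonnegative $n\times n$ matrix $D$ and $a,b\in\mathbb R^n$, put
$$
Q_D(a,b)=\sum_{i,j}D_{ij}(a_i-b_j)^2.
$$
This is the Laplacian form of the bipartite graph with edge weights $D_{ij}$.

**Definition 5.1.** A permutation matrix $P$ is *$\alpha$-spectrally thin* for $D$ if $Q_P(a,b)\le\alpha Q_D(a,b)$ for all $a,b$. It need not lie in the support of $D$. Let $\alpha_n$ be the least $\alpha$ such that every $n\times n$ doubly stochastic matrix admits an $\alpha$-spectrally thin permutation.

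**Proposition 5.2.** We have $\kappa_n\le1+2\sqrt{\alpha_n}$.

**Theorem 5.3.** For $n\ge2$, we have $\alpha_n=\Theta(n/\log n)$.

Both results are proved in Appendix D. The second treats the entries of $D$ as conductances.

A *network* is a finite connected graph with conductances $c_e>0$ and Laplacian $\mathcal L$. A *demand* is a vector $\chi$ on its vertices with sum zero, and its *energy* is $\mathcal E(\chi)=\chi^\top\mathcal L^+\chi$. The effective resistance $R(u,v)=\mathcal E(e_u-e_v)$ is a metric. Let $W(\chi)$ be the least cost of transporting the positive part of $\chi$ to its negative part, at cost $R(u,v)$ per unit moved from $u$ to $v$.

**Theorem 5.4.** There is an absolute constant $C_1$ such that every integer demand $\chi$ in every network satisfies
$$
W(\chi)\le C_1\,\mathcal E(\chi).
$$

Integrality is essential, since the left side scales linearly and the right side quadratically. The proof is in Appendix C.

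To see where the logarithm in Theorem 5.3 comes from, first sparsify $D$ to $O(n)$ entries. For an integer $k$, the fractional part of $kD$ has integer row and column sums, so Theorem 5.4 applies to it. The main contribution to its energy comes from entries of $D$ close to $1/k$. Each entry is close to only a few of the $\Theta(\log n)$ dyadic values of $1/k$ available. One of these values therefore saves a factor $\log n$.

## A Extension from one size: proofs for Section 2

*Proof of Proposition 2.2.* Suppose $f$ belongs to an $L$-Lipschitz transferable sequence with limit $f_\infty$. Since all terms are invariant, $f_\infty$ is $\mathsf G_\infty$-invariant on $V_\infty$. Hence
$$
|f(x)-f(y)|=|f_\infty(g\cdot x)-f_\infty(y)|\le L\|g\cdot x-y\|
$$
for every $g\in\mathsf G_\infty$. Taking the infimum gives the stated inequality.

Conversely, assume the inequality and define
$$
f_\infty(x)=\inf_{y\in V_n}\bigl\{f(y)+L\,\overline{\mathrm d}(x,y)\bigr\},\qquad x\in\overline{V_\infty}.
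$$
The function $\overline{\mathrm d}$ is a pseudometric on $\overline{V_\infty}$, invariant in each argument and bounded by the norm distance. The infimum is at least $f(0)-L\,\overline{\mathrm d}(x,0)$, so it is finite. Thus $f_\infty$ is invariant and $L$-Lipschitz, and it equals $f$ on $V_n$. Its restrictions form the required sequence.

For the last claim, every stable model is 1-Lipschitz for $\mathrm d_n$, and $\mathrm d_n(\cdot,y)$ is itself a stable model. ∎

## B The lower bound: construction and proofs for Section 4

We prove Theorem 4.1. Let $m\ge1$ be the largest integer with $324m2^m\le n$. Let $q$ be the power of two with $18m\le q<36m$, and set
$$
h=2^m,\qquad M=8qh,\qquad k=1+8hm.
$$
Then $2k\le qh$, so $M+2k\le9qh\le n$. Maximality of $m$ gives
$$
n<1296mh\le72qh.\tag{1}
$$

### B.1 The two graphs

The *markers* are the $M$ triples $(j,z,a)\in[q]\times\{0,1\}^m\times[8]$. A *word* is a $\pm1$-valued function on the markers.

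Choose $2m+2$ distinct nonconstant rows $\eta_0^\pm,\dots,\eta_m^\pm$ of the Sylvester–Hadamard matrix of order $q$. They are mutually orthogonal, and each sums to zero. For $s\in\{0,1\}^m$ and $0\le i\le m$, put
$$
\psi_{s,i}(z)=(-1)^{s_1z_1+\dots+s_iz_i},
\qquad
x^\pm_{s,i}(j,z,a)=\eta_i^\pm(j)\,\psi_{s,i}(z).
$$
The word $x^\pm_{s,i}$ depends on $s$ only through its first $i$ bits.

For $1\le i\le m$, an *$i$-block* is a set of markers obtained by fixing $(z_{i+1},\dots,z_m,a)$. There are $8\cdot2^{m-i}$ such blocks, each of size $q2^i\le qh$. Fix an ordering of them.

For each sign, build a tree $T^\pm$ as follows.

1. Start with the binary tree of prefixes $(s_1,\dots,s_i)$, $0\le i\le m$, and label each prefix by $x^\pm_{s,i}$.
2. Subdivide each edge from depth $i-1$ to depth $i$ into $8\cdot2^{m-i}$ steps.
3. Label the new nodes so that the successive steps overwrite $x^\pm_{s,i-1}$ with $x^\pm_{s,i}$, one $i$-block at a time, in the fixed order.

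Each tree has $1+\sum_{i=1}^m2^i\cdot8\cdot2^{m-i}=k$ nodes. Denote the roots by $r^\pm$ and the label of a node $v$ by $x_v$.

The nodes of $A$ are the nodes of both trees, the markers, and $n-M-2k$ isolated nodes. Join each tree node $v$ to the markers where $x_v=1$. There are no other edges; in particular, the edges of the trees are not edges of $A$. Obtain $B$ by replacing the neighborhood of $r^+$ with that of $r^-$.

### B.2 The scores differ

Squared distances between adjacency rows are Hamming distances. Let $O$ be the set of markers and isolated nodes.

For fixed $(z,a)$, each label in $T^+$ equals some $\eta_i^+$ up to sign, and each label in $T^-$ equals some $\eta_i^-$ up to sign. Thus labels from different trees are orthogonal, and so differ in $M/2=4qh$ positions. Every label sums to zero, so every tree node has $4qh$ marker neighbors, whereas nodes of $O$ have none. Taking $S=T^+$ gives
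$$
\operatorname{sep}_k(A)\ge\frac{2\sqrt{qh}}{\sqrt2\,n}.
$$

Call two nodes of $B$ *close* if their rows differ in at most $qh$ positions. Each of the following sets is connected under this relation.

- The set $T^+\setminus\{r^+\}$. Consecutive labels differ within one block, and the labels of the two children of $r^+$ differ only within the first 1-block.
- The set $T^-\cup\{r^+\}$. Consecutive labels differ within one block, and $r^+$ has the same row as $r^-$.
- The set $O$. Its rows are supported on the $2k\le qh$ tree nodes.

These sets partition the nodes and have sizes $k-1$, $k+1$ and $n-2k>k$. Every set of size $k$ therefore splits one of them, and separates a close pair. Hence $\operatorname{sep}_k(B)\le\sqrt{qh}/(\sqrt2\,n)$. By (1),
$$
\operatorname{sep}_k(A)-\operatorname{sep}_k(B)\ge\frac{\sqrt{qh}}{\sqrt2\,n}\ge\frac1{12\sqrt n}.
$$

### B.3 The duplicates are close

For $s\in\{0,1\}^m$, let $v_{s,0},\dots,v_{s,\ell}$ be the following route. It descends from $r^+$ to leaf $s$ of $T^+$, jumps to leaf $s$ of $T^-$, and ascends to $r^-$. We claim that, for uniformly random $s$ and every $\xi\in\mathbb R^M$,
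$$
\mathbb E_s\sum_{t=1}^{\ell}\langle x_{v_{s,t}}-x_{v_{s,t-1}},\xi\rangle^2\le18q\|\xi\|_2^2.\tag{2}
$$

Put $\xi_i^\pm(z,a)=\sum_j\eta_i^\pm(j)\xi(j,z,a)$. Bessel's inequality gives
$$
\sum_{i,\pm}\|\xi_i^\pm\|_2^2\le q\|\xi\|_2^2.
$$
Consider the step of $T^\pm$ that overwrites an $i$-block, and let $\beta$ be the set of pairs $(z,a)$ in that block. Up to sign, its inner product with $\xi$ is
$$
\sum_{(z,a)\in\beta}\psi_{s,i}(z)\xi_i^\pm(z,a)-\sum_{(z,a)\in\beta}\psi_{s,i-1}(z)\xi_{i-1}^\pm(z,a).
$$
On $\beta\cong\{0,1\}^i$, the function $\psi_{s,i}$ is a uniformly random character, and $\psi_{s,i-1}$ is uniform over half of the characters. By Parseval's identity, the two sums have second moments at most $\|\xi_i^\pm|_\beta\|_2^2$ and $2\|\xi_{i-1}^\pm|_\beta\|_2^2$, respectively. Summing over blocks, level $i$ of $T^\pm$ contributes at most
$$
2\|\xi_i^\pm\|_2^2+4\|\xi_{i-1}^\pm\|_2^2.
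$$
The jump contributes
$$
\sum_z\Bigl(\sum_{a=1}^8(\xi_m^+-\xi_m^-)(z,a)\Bigr)^2\le16\bigl(\|\xi_m^+\|_2^2+\|\xi_m^-\|_2^2\bigr).
$$
Each $\|\xi_i^\pm\|_2^2$ appears with total coefficient at most 18, which proves (2).

Let $\sigma_s$ be the cyclic permutation $v_{s,0}\mapsto v_{s,1}\mapsto\dots\mapsto v_{s,\ell}\mapsto v_{s,0}$, fixing all other nodes. Duplicate both graphs $h$ times, indexing the copies by $s$. Align node $(v,s)$ of the first graph with node $(\sigma_s(v),s)$ of the second.

The aligned matrices differ only between tree nodes and markers. Since markers are fixed, their difference consists of an off-diagonal block $Z\otimes\mathbf 1_h^\top$ and its transpose. The row of $Z$ indexed by $(v_{s,t-1},s)$ is $(x_{v_{s,t-1}}-x_{v_{s,t}})/2$, for $1\le t\le\ell$. All other rows vanish. This includes row $(r^-,s)$, because $r^+$ has in $B$ the neighborhood that $r^-$ has in $A$.

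By (2), $\|Z\|_2^2\le18qh/4$. Therefore
$$
\overline{\mathrm d}(A,B)\le\frac{\sqrt h\,\|Z\|_2}{hn}\le\frac{\sqrt{9q/2}}n\le\frac{\sqrt{162m}}n\le\frac{13\sqrt{\log n}}n.
$$
This completes the proof of Theorem 4.1. ∎

## C Transport and energy: proof of Theorem 5.4

A *flow* $\theta$ is an antisymmetric function on oriented edges. Its *divergence* at a vertex is the net outflow, and its energy is $\sum_e\theta_e^2/c_e$. Write $R_e$ for the effective resistance between the ends of $e$. We use the following classical facts; see [20] for background.

**(F1)** *Thomson and Rayleigh.* The energy $\mathcal E(\chi)$ is the least energy of a flow with divergence $\chi$. Passing to a connected subnetwork cannot decrease effective resistances.

**(F2)** *Elimination.* To eliminate a vertex $v$, delete it and add conductance $c_{vu}c_{vu'}/\sum_wc_{vw}$ between each pair of distinct remaining vertices $u,u'$. This preserves the energy of demands supported on the remaining vertices. It therefore preserves $R$ and $W$ there.

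**(F3)** *Kirchhoff.* Give each forest the product of its conductances as its weight. The total weight $\tau(G)$ of the spanning trees equals the determinant of the Laplacian with the row and column of any one vertex deleted. The two-component spanning forests separating $u$ from $v$ have total weight $\tau(G)R(u,v)$.

**(F4)** *Max-flow min-cut.* A demand $\chi$ is the divergence of a flow with $|\theta_e|\le w_e$ if and only if, for every vertex set $U$, the edges leaving $U$ have total capacity at least $|\chi(U)|$.

**(F5)** *Transport.* The function $W$ is a norm on demands. Every flow $\theta$ with divergence $\chi$ satisfies $W(\chi)\le\sum_e|\theta_e|R_e$.

### C.1 Well-connected flows

Put $\Psi(G)=\sum_ec_eR_e^2$. Let $\operatorname{mst}(G)$ be the length of a minimum spanning tree of the vertex set in the metric $R$. Set $C_0=4e^5$.

**Lemma C.1.** Every network satisfies $\Psi(G)\le C_0\operatorname{mst}(G)$.

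*Proof.* Suppose $G$ has at least two vertices, and obtain $G'$ by eliminating $v$. For $a,b\ne v$, possibly equal, define
$$
\Gamma(a,b)=\tfrac12\bigl(R(a,v)+R(v,b)-R(a,b)\bigr).
$$
We will prove that, for all such $a,b$,
$$
\Psi(G)-\Psi(G')\le C_0\,\Gamma(a,b).\tag{3}
$$
This suffices. Take a cyclic tour of the vertices of $R$-length at most $2\operatorname{mst}(G)$. Eliminate the vertices one at a time, taking $a,b$ to be the current neighbors of $v$ on the tour. Each step shortens the tour by exactly $2\Gamma(a,b)$. When one vertex remains, both $\Psi$ and the tour length are zero. Summing (3) gives the lemma.

*The left side of (3).* Let $\mathcal L_0$ be the Laplacian of the graph $G-v$ obtained by deleting $v$. Put $\Lambda=\operatorname{diag}(c_{vu})_{u\ne v}$ and $\omega=\operatorname{tr}\Lambda$. The matrix $\Gamma$ is the Green's function grounded at $v$, that is, $\Gamma=(\mathcal L_0+\Lambda)^{-1}$.

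The matrix $K=\Gamma\Lambda$ satisfies $K\mathbf 1=\mathbf 1$. It is similar to $\Gamma^{1/2}\Lambda\Gamma^{1/2}$, so its eigenvalues lie in $[0,1]$. List them as $1\ge\mu_1\ge\mu_2\ge\cdots$, appending a zero if needed, and put $t=\sum_i\mu_i$.

Draw $u,u'$ independently, with probabilities $c_{vu}/\omega$. Set $\rho=\Gamma(u,u)$, $\rho'=\Gamma(u',u')$ and $\gamma=\Gamma(u,u')$. Computing $\operatorname{tr}K$, $K\mathbf 1$ and $\operatorname{tr}K^2$ gives
$$
\mathbb E\rho=\frac{1+t}\omega,\qquad
\mathbb E[\gamma\mid u]=\frac1\omega,\qquad
\mathbb E\gamma^2=\frac{1+\sum_i\mu_i^2}{\omega^2}.
$$
We have $R(v,u)=\rho$ and $R(u,u')=\rho+\rho'-2\gamma$. By (F2),
$$
\begin{aligned}
\Psi(G)-\Psi(G')
&=\omega\Bigl(\mathbb E\rho^2-\tfrac12\mathbb E(\rho+\rho'-2\gamma)^2\Bigr)\\
&=\omega\bigl(4\,\mathbb E[\rho\gamma]-(\mathbb E\rho)^2-2\,\mathbb E\gamma^2\bigr)
=\frac F\omega,
\end{aligned}
$$
where
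$$
F=2-(t-1)^2-2\sum_i\mu_i^2.
$$

*The right side of (3).* By (F3), $\tau(G)\Gamma(a,b)$ is the weight of the two-component spanning forests with $v$ in one component and both $a,b$ in the other. These include all such forests in which $v$ is isolated. Hence $\Gamma(a,b)\ge\tau(G-v)/\tau(G)$, where $\tau(G-v)=0$ if $G-v$ is disconnected.

Multiply the conductances at $v$ by a variable $x$. The total weight of the spanning trees becomes
$$
\det(\mathcal L_0+x\Lambda)=\tau(G)\det\bigl(I-(1-x)K\bigr)=\tau(G)\,x\prod_i(1-\mu_i+x\mu_i).
$$
The coefficient of $x$ is the weight of the trees in which $v$ is a leaf, namely $\omega\,\tau(G-v)$. Consequently,
$$
\Gamma(a,b)\ge\frac1\omega\prod_i(1-\mu_i).
$$

*Comparison.* It remains to show $F\le C_0\prod_i(1-\mu_i)$. We may assume $F>0$. Then $t<5/2$ and $\sum_i\mu_i^2<1$, so $\mu_i<3/4$ for $i\ge2$. Since $1-x\ge e^{-2x}$ on $[0,3/4]$, we get $\prod_{i\ge2}(1-\mu_i)\ge e^{-5}$. Finally, $F\le2-2\mu_1^2\le4(1-\mu_1)$. This proves (3). ∎

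**Lemma C.2.** Let $w_e\ge0$ be capacities on a network such that every nontrivial cut has capacity at least $\lambda>0$. Then
$$
\sum_ew_eR_e\le\frac{2C_0}\lambda\sum_e\frac{w_e^2}{c_e}.
$$

*Proof.* Put $\ell=\sum_ew_eR_e$. Let $\nu(r)$ be the number of components of the spanning subgraph whose edges satisfy $R_e\le r$. If $\nu(r)\ge2$, each component has boundary capacity at least $\lambda$, so $\sum_{e:R_e>r}w_e\ge\lambda\nu(r)/2$. Kruskal's algorithm therefore gives
$$
\operatorname{mst}(G)\le\int_0^\infty(\nu(r)-1)\,dr\le\frac{2\ell}\lambda.
$$
By Cauchy–Schwarz and Lemma C.1,
$$
\ell^2\le\Psi(G)\sum_e\frac{w_e^2}{c_e}\le\frac{2C_0\ell}\lambda\sum_e\frac{w_e^2}{c_e}.
$$
The claim follows. ∎

### C.2 Finding well-connected pieces

For capacities $w_e\ge0$ on a graph with vertex set $V$, write $w(U,U')$ for the capacity between disjoint sets. Put $b(U)=w(U,V\setminus U)$. Since $b(V)=0$, there is an inclusion-minimal nonempty set $S$ with $b(S)\le1/2$.

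For $\emptyset\ne U\subsetneq S$, put $m(U)=w(U,S\setminus U)$. Call $U$ *tight* if $m(U)<1/3$.

**Lemma C.3.** We have $m(U)>1/4$ for all $\emptyset\ne U\subsetneq S$. Moreover, $S$ has a partition into *cells* such that:

1. every cell $K$ satisfies $b(K)\le5/6$;
2. every nontrivial cut of the graph induced on a cell has capacity at least $1/12$;
3. every tight set is a union of cells.

*Proof.* By minimality, every nonempty proper subset of $S$ has boundary greater than $1/2$. If $K\subseteq S$ is split into nonempty sets $U,U'$, then
$$
2w(U,U')=b(U)+b(U')-b(K)>1-b(K).
$$
Taking $K=S$ proves the first assertion. The same inequality shows that property 1 implies property 2. If there is no tight set, take $S$ as the only cell. Assume from now on that tight sets exist.

Put $o(U)=w(U,V\setminus S)$ for $U\subseteq S$. This function is additive, and $o(S)\le1/2$. A tight set has $o(U)=b(U)-m(U)>1/6$. Thus there cannot be three pairwise disjoint tight sets. The complement in $S$ of a tight set is also tight.

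Two tight sets $U,U'$ cannot *cross*, meaning that they cannot divide $S$ into four nonempty parts. The boundaries of those parts would sum to more than 2, but their sum is at most
$$
o(S)+2m(U)+2m(U')<\tfrac12+\tfrac43<2.
$$

Choose a minimal tight set $U_0$ and a vertex $v_0\in U_0$. Let $U$ be a tight set containing $v_0$. Since $U$ and $U_0$ do not cross, one of the following holds:
$$
U_0\subseteq U,\qquad U\subsetneq U_0,\qquad S\setminus U\subseteq U_0\setminus\{v_0\}.
$$
Minimality excludes the last two, so $U_0\subseteq U$.

If two tight sets $U,U'$ containing $v_0$ were incomparable, noncrossing would force $U\cup U'=S$. Then $U_0$, $S\setminus U$ and $S\setminus U'$ would be three disjoint tight sets. The tight sets containing $v_0$ therefore form a chain $U_0\subsetneq\dots\subsetneq U_r$.

Take as cells $U_0$, the differences $U_i\setminus U_{i-1}$, and $S\setminus U_r$. Property 3 holds, since each tight set or its complement is in the chain. Each end cell is tight and has $o<1/2-1/6$, so its boundary is less than $2/3$. A middle cell has $o<1/2-2/6$. Its boundary is thus less than $1/6+m(U_{i-1})+m(U_i)<5/6$. ∎

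### C.3 The induction

*Proof of Theorem 5.4.* We prove the theorem with $C_1=110C_0$, by induction on the number of vertices. The one-vertex case is trivial.

Let $\theta$ be a flow of least energy with divergence $\chi$. Apply Lemma C.3 with $w_e=|\theta_e|$. Every set $U$ satisfies $|\chi(U)|\le b(U)$. Since $\chi$ is integral and each cell has boundary less than one, $\chi(K)=0$ for every cell $K$. In particular, $\chi(S)=0$.

Call an edge *interior* if both ends lie in the same cell, and put
$$
\mathcal I=\sum_{e\text{ interior}}\frac{w_e^2}{c_e}.
$$

*Step 1: transport the demand inside each cell.* For $\emptyset\ne U\subsetneq K$,
$$
|\chi(U)|=|\chi(K\setminus U)|\le\frac{b(U)+b(K\setminus U)}2=w(U,K\setminus U)+\frac{b(K)}2.
$$
The last term is less than $1/2$, and $\chi(U)$ is an integer. It follows that $|\chi(U)|\le2w(U,K\setminus U)$. By (F4), some flow inside $K$ has divergence $\chi\mathbf 1_K$ and is bounded by $2w$.

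The network induced on $K$ is connected, and Lemma C.2 applies to it with $\lambda=1/12$. By (F1), its resistances are at least those of the whole network. Using (F5) and summing over cells, we obtain
$$
W(\chi\mathbf 1_S)\le48C_0\,\mathcal I.\tag{4}
$$

*Step 2: lower the energy of the remaining demand.* For $v\in S$, let $y_v$ be the net flow of $\theta$ entering $v$ from $V\setminus S$. Then $y(S)=-\chi(S)=0$ and $\sum_v|y_v|\le b(S)\le1/2$. Hence $|y(U)|\le1/4$ for all $U\subseteq S$.

Give interior edges capacity $3w_e/4$, and give the other edges inside $S$ capacity $w_e$. The cut defined by a tight set contains no interior edge, so its capacity still exceeds $1/4$. Every other nontrivial cut of $S$ has capacity at least $(3/4)(1/3)=1/4$. By (F4), some flow inside $S$ has divergence $y$ and respects these capacities.

Replace $\theta$ by this flow on the edges inside $S$. The resulting flow has divergence $\chi'=\chi\mathbf 1_{V\setminus S}$. By (F1),
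$$
\mathcal E(\chi')\le\mathcal E(\chi)-\tfrac7{16}\mathcal I.
$$
If $S\ne V$, eliminate the vertices of $S$ and apply the induction hypothesis. By (F2), this gives $W(\chi')\le C_1\mathcal E(\chi')$. If $S=V$, the same inequality holds because $\chi'=0$. Together with (4),
$$
W(\chi)\le48C_0\,\mathcal I+C_1\Bigl(\mathcal E(\chi)-\tfrac7{16}\mathcal I\Bigr)\le C_1\mathcal E(\chi),
$$
since $110\cdot7/16>48$. ∎

## D Rounding: remaining proofs for Section 5

*Proof of Proposition 5.2.* Let $(A,X),(B,Y)\in V_n$. Every element of $\mathsf G_\infty$ is represented by a permutation matrix $g$ of size $hn$, for some $h$. Let $\delta$ be the distance between the two duplicated signals after applying $g$ to the first. By Proposition 2.2, it suffices to find an alignment at size $n$ of cost at most $(1+2\sqrt{\alpha_n})\delta$.

Define isometries $J_2=h^{-1/2}(I_n\otimes\mathbf 1_h)$ and $J_1=gJ_2$. The matrix $D=J_1^\top J_2$ is doubly stochastic, and $Q_D(a,b)=\|J_1a-J_2b\|_2^2$. With $E=J_1AJ_1^\top-J_2BJ_2^\top$, the definition of $\delta$ gives
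$$
\|E\|_2\le n\delta,\qquad\|J_1X-J_2Y\|_F\le\sqrt n\,\delta.
$$
Choose an $\alpha_n$-spectrally thin permutation $P$ for $D$. Then, for all $a,b$,
$$
\|a-Pb\|_2\le\sqrt{\alpha_n}\,\|J_1a-J_2b\|_2.\tag{5}
$$
Applying (5) to each feature column gives $\|X-PY\|_F\le\sqrt{\alpha_nn}\,\delta$.

For the adjacency matrices, use the identities
$$
EJ_1=J_1A-J_2BD^\top,\qquad EJ_2=J_1AD-J_2B,\qquad J_1^\top EJ_2=AD-DB.
$$
By (5), the first two imply that $\|A-PBD^\top\|_2$ and $\|AD-PB\|_2$ are at most $\sqrt{\alpha_n}\,n\delta$. The third gives $\|AD-DB\|_2\le n\delta$. Since $B$ is symmetric,
$$
\|A-PBP^\top\|_2\le\|A-PBD^\top\|_2+\|DB-PB\|_2\le(1+2\sqrt{\alpha_n})\,n\delta.
$$
Thus $P$ provides the required alignment. ∎

The last proof uses one result beyond the classical facts.

**Theorem D.1 (Degree-preserving sparsification [14]; see also [15, Theorem 1.2 and Section 4.1]).** Every undirected graph with nonnegative weights on $N$ vertices, with Laplacian $\mathcal L$, has a nonnegatively reweighted subgraph with $O(N)$ edges, the same weighted degrees, and Laplacian $\mathcal L'\preceq2\mathcal L$.

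*Proof of Theorem 5.3.* Since $\alpha_n\ge1$, Proposition 5.2 gives $\kappa_n\le3\sqrt{\alpha_n}$. The lower bound thus follows from Theorem 4.1 and Proposition 2.2.

For the upper bound, apply Theorem D.1 to the bipartite graph of $D$. The new weights again form a doubly stochastic matrix. At the cost of a factor two, we may therefore assume that $D$ has at most $C_2n$ nonzero entries, with $C_2$ absolute.

Regard these entries as conductances. Let $R_{ij}$ be the effective resistance between row $i$ and column $j$, taken to be infinite if they lie in different components. For pairs in the same component, Cauchy–Schwarz gives
$$
(a_i-b_j)^2\le R_{ij}\,Q_D(a,b).\tag{6}
$$

*Choice of scale.* For every $x>0$,
$$
\sum_{j\in\mathbb Z}\min\{2^jx,(2^jx)^{-1}\}\le4.
$$
There are at least $\frac12\log n$ powers of two in $[1,\sqrt n]$. One of them, say $k$, therefore satisfies
$$
\sigma:=\sum_{e:D_e>0}\min\{kD_e,(kD_e)^{-1}\}\le\frac{8C_2n}{\log n}.
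$$

*Rerouting the fractional part.* Write $kD=F+H$, where $F=\lfloor kD\rfloor$ entrywise. View $H$ as a flow from the rows to the columns. Its divergence is integral, because $kD$ and $F$ have integer row and column sums. Since $0\le H_e\le\min\{1,kD_e\}$, its energy satisfies
$$
\sum_{e:D_e>0}\frac{H_e^2}{D_e}\le k\sigma.
$$
The divergence is nonnegative on rows and nonpositive on columns. Applying Theorem 5.4 in each component yields a nonnegative matrix $T$, with the same row and column sums as $H$, such that
$$
\sum_{T_{ij}>0}T_{ij}R_{ij}\le C_1k\sigma.
$$

*Choice of permutation.* Call $(i,j)$ *heavy* if $D_{ij}\ge1/k$. Assign cost zero to heavy pairs and cost $R_{ij}$ to all others. The matrix $(F+T)/k$ is doubly stochastic. Since $F$ is supported on heavy pairs, its cost is at most $C_1\sigma$. By Birkhoff's theorem, some permutation matrix $P$ also has cost at most $C_1\sigma$.

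The heavy pairs of $P$ contribute at most $kQ_D$ to $Q_P$. By (6), the remaining pairs contribute at most $C_1\sigma Q_D$. Hence
$$
Q_P\le\Bigl(\sqrt n+\frac{8C_1C_2n}{\log n}\Bigr)Q_D,
$$
and $\alpha_n=O(n/\log n)$. This also completes the proof of Theorem 3.1. ∎

## E Limitations

The upper bound concerns invariant models with scalar outputs, and applies coordinatewise to vector outputs with the maximum norm. We do not determine the price for node-level models, or for operator $p$-norms with $p\ne2$.

The extension in Proposition 2.2 is an abstract function, and we make no claim that a small network represents it. Our constants have not been optimized. Finally, $\kappa_n$ is a worst-case quantity, and particular targets or restricted families of graphs may have a much smaller price.
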